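# The price of fewer nonsmooth directions in the sharp augmented Lagrangian for equality constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Under the weak second-order sufficient optimality condition, the sharp augmented Lagrangian has quadratic growth once its penalty parameter exceeds a threshold. For equality constrained problems, we determine how much this threshold can increase when the nondifferentiable term acts on only $k$ orthonormal combinations of the constraints. If the critical subspace has dimension $d$ and $k\ge d$, the worst-case factor is $2^{d/(k-d+1)}$, up to factors polynomial in $d$. For $k=d$ it is of exact order $2^d$. The lower bound comes from explicit quadratic problems. It applies to every Lipschitz augmenting function whose generalized gradient at the origin has dimension at most $k$. We also derive bounds on the multipliers in the weak second-order condition and on the distortion of linear sketches of quadratic maps.

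**KEYWORDS**
Sharp augmented Lagrangian; quadratic growth; weak second-order sufficient optimality condition; penalty parameter; lower bound

**AMS CLASSIFICATION**
90C46; 90C30; 14Q20

## 1. Introduction

Quadratic growth of an augmented Lagrangian is a basic tool in the local analysis of multiplier methods. For the classical augmented Lagrangian it follows from the second-order sufficient condition [2]. Fernández [1] proved the converse, and related characterizations for more general constraints appear in [3,4]. He also proved that quadratic growth of the sharp augmented Lagrangian is equivalent to the weak second-order sufficient optimality condition (WSOSC), in which the multiplier may depend on the critical direction [5].

The weaker hypothesis has a cost, since the sharp augmenting function is nondifferentiable in every direction of the constraint space. Recent methods smooth it [6,7]. Another possibility is to apply the nondifferentiable term to a few combinations of the constraints and to penalize the rest quadratically. This looks promising. By a classical argument going back to Kronecker, any system of quadratic forms in $d$ variables has the same zeros as $d$ generic combinations of them. However, the reason given in [1] for preferring the sharp Lagrangian is control of the penalty parameter, and a genericity argument gives no such control.

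We determine how far the result of [1] can be improved in this direction. Consider equality constrained problems that satisfy the WSOSC and have a critical subspace of dimension $d$. Let $\Lambda(d,k)$ be the worst-case factor by which the penalty threshold increases when only $k$ nondifferentiable directions are kept. The directions, the multiplier and the quadratic parameter are chosen optimally for each problem. For $k\ge d$ and $s=k-d+1$ we show that

$$\frac{\kappa}{\sqrt s}\,2^{d/s}\le \Lambda(d,k)\le\min\{2^d,\ 8d^4\,2^{d/s}\},$$

where $\kappa>0$ is an absolute constant. Thus the cost of keeping $d$ directions is of order $2^d$. The cost is polynomial exactly when $s$ is at least of order $d/\log d$. No constraint qualification is assumed.

The closest quantitative results that we know are those of Zhang and Kileel [8,9] on sketching images of polynomial maps. They imply that $O(d\log d)$ random combinations preserve the norm of a quadratic map within a constant factor, after rescaling. They do not cover $k$ close to $d$. As far as we know, neither the rate $2^{d/s}$ nor an exponential lower bound valid for every choice of combinations was known.

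Several of our tools are standard. The lower bound encodes binary variables by the equations $b^2=b$. The upper bound uses Chow forms [10], Bernstein's inequality [11], and the usual method of obtaining a hypersurface of low degree from a bound on the Hilbert function [12]. Hilbert function bounds also underlie [9].

Section 2 fixes the notation. Section 3 constructs an auxiliary problem whose constraint values approach every direction with exponential accuracy. Section 4 studies projections of quadratic maps. The main theorems are in Section 5, some consequences are in Section 6, and Section 7 lists what remains open.

## 2. Framework and notations

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and let $\bar x$ be a feasible point of

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0. \tag{1}$$

Norms are Euclidean unless stated otherwise, $\mathbb B(\mu,r)$ is a closed ball, and $\Pi_V$ is the orthogonal projection onto a subspace $V$. We write $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$ and

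$$\mathcal M(\bar x)=\Big\{\nu \;\Big|\; \tfrac{\partial L}{\partial x}(\bar x,\nu)=0\Big\},\qquad \mathcal C(\bar x)=\operatorname{Ker}g'(\bar x),\qquad W=\operatorname{Ker}g'(\bar x)^\top .$$

We assume that $\mathcal M(\bar x)\neq\emptyset$, so that it is a translate of $W$, and that $d=\dim\mathcal C(\bar x)\ge1$. Put

$$H_\nu(u)=\Big\langle \tfrac{\partial^2L}{\partial x^2}(\bar x,\nu)u,u\Big\rangle,\qquad G(u)=\Pi_W\,g''(\bar x)[u,u].$$

The WSOSC holds at $\bar x$ if each $u\in\mathcal C(\bar x)\setminus\{0\}$ satisfies $H_\nu(u)>0$ for some $\nu\in\mathcal M(\bar x)$. A function $\Phi$ has *quadratic growth* if $\Phi(x)\ge f(\bar x)+\gamma\|x-\bar x\|^2$ for some $\gamma>0$ and all $x$ near $\bar x$.

The sharp augmented Lagrangian is $\bar L_1(x;\mu,r)=L(x,\mu)+r\|g(x)\|$. For a subspace $V\subset\mathbb R^m$ and $r,\rho\ge0$, define

$$\bar L_V(x;\mu,r,\rho)=L(x,\mu)+r\|\Pi_Vg(x)\|+\frac\rho2\|g(x)\|^2 . \tag{2}$$

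This is the classical augmented Lagrangian if $V=\{0\}$, and the sharp one if $V=\mathbb R^m$ and $\rho=0$. We compare the thresholds

$$\begin{aligned}
r_*&=\inf\{r\ge 0\mid \bar L_1(\cdot\,;\mu,r)\text{ has quadratic growth for some }\mu\},\\
r_k&=\inf\{r\ge0\mid \bar L_V(\cdot\,;\mu,r,\rho)\text{ has quadratic growth for some }\mu,\rho,V\text{ with }\dim V\le k\}.
\end{aligned}$$

By [1, Theorems 5.1 and 5.2], $r_*$ is finite if and only if the WSOSC holds. Also $r_*\le r_k$, because $\|g(x)\|^2=o(\|g(x)\|)$ near $\bar x$.

Let $\Lambda(d,k)$ be the infimum of the numbers $\Lambda\ge1$ such that $r_k\le\Lambda r_*$ for all problems (1) that satisfy the WSOSC with $\dim\mathcal C(\bar x)=d$. Here $n$ and $m$ are arbitrary.

We only consider $k\ge d$, for an elementary reason. Let $x=(z,t)\in\mathbb R^{d-1}\times\mathbb R$ with $d\geq 2$. The map $g(x)=(2tz,\|z\|^2-t^2)$ is onto $\mathbb R^d$ and satisfies $\|g(x)\|=\|x\|^2$. With $f(x)=-\|x\|^2$ this gives $r_*\le1$ and $r_{d-1}=\infty$.

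The following routine fact reduces the upper bound to a question about $G$.

**Proposition 2.1.**

(1) *If $\bar L_1(\cdot\,;\mu,r)$ has quadratic growth and $\hat\mu$ is the projection of $\mu$ onto $\mathcal M(\bar x)$, then*

$$H_{\hat\mu}(u)+r\|G(u)\|>0\qquad\forall u\in\mathcal C(\bar x)\setminus\{0\}. \tag{3}$$

(2) *Let $\hat\mu\in\mathcal M(\bar x)$ and $V\subset W$. If $H_{\hat\mu}(u)+r\|\Pi_VG(u)\|>0$ on $\mathcal C(\bar x)\setminus\{0\}$, then $\bar L_V(\cdot\,;\hat\mu,r,\rho)$ has quadratic growth for all large $\rho$.*

**Proof.** Let $u\in\mathcal C(\bar x)$. The range of $g'(\bar x)$ is $W^\perp$, so there is $v$ with $g'(\bar x)v+g''(\bar x)[u,u]=G(u)$. Along $x(\tau)=\bar x+\tau u+\frac{\tau^2}2v$ we have

$$g(x(\tau))=\tfrac{\tau^2}2G(u)+o(\tau^2),\qquad L(x(\tau),\hat\mu)=f(\bar x)+\tfrac{\tau^2}2H_{\hat\mu}(u)+o(\tau^2).$$

Since $\mu-\hat\mu\perp W$, quadratic growth gives $H_{\hat\mu}(u)+r\|G(u)\|\ge2\gamma\|u\|^2$. This proves item 1.

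For item 2, let $\psi(u)=H_{\hat\mu}(u)+r\|\Pi_VG(u)\|$ for $u\in\mathbb R^n$. Since $\Pi_Vg'(\bar x)=0$,

$$\bar L_V(\bar x+u;\hat\mu,r,\rho)=f(\bar x)+\tfrac12\big(\psi(u)+\rho\|g'(\bar x)u\|^2\big)+o(\|u\|^2).$$

The vector $g'(\bar x)u$ does not vanish on the compact set $\{\|u\|=1,\ \psi(u)\le0\}$. Hence the expression in parentheses is positive on the unit sphere for large $\rho$. □

## 3. Auxiliary problem

We construct a problem with one more constraint than variables. Its sharp threshold is bounded by an absolute constant. Yet the constraint values at points with negative objective value come exponentially close to every direction. Throughout this section, the constants in $O(\cdot)$ are absolute.

Fix an integer $\ell\ge1$ and set

$$N=\ell+3,\qquad\varepsilon=2^{-\ell},\qquad\theta=2^{-5\ell-12}.$$

For $x=(t,c,b)\in\mathbb R\times\mathbb R^6\times\mathbb R^N=\mathbb R^{\ell+10}$, define the linear forms

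$$A=c_1+c_2-c_3,\qquad B=c_4+c_5-c_6,\qquad D=c_1-c_2,$$

$$E=\frac1N\Big(\sum_{i=1}^Nb_i-t\Big),\qquad \xi=-b_3+\sum_{i=1}^\ell2^{-i}b_{3+i},$$

and the quadratic forms

$$w=c_1(t-c_3),\qquad a_1=(2b_1-t)t+(2b_2-t)\xi+3t\sum_{j=1}^6c_j-4w,\qquad a_2=(t-c_3)\xi .$$

The auxiliary problem has objective $\tilde f=2w-t^2$ and constraint map $\tilde g=(g^c,g^b,g^a):\mathbb R^{\ell+10}\to\mathbb R^{\ell+11}$, where

$$g^c_j=\frac{c_j(c_j-t)}{\theta^2},\qquad g^b_i=\frac{b_i(b_i-t)}{\theta},\qquad g^a=\Big(a_1+\frac{AB}{\theta^2}+\frac{DE}{\theta},\ a_2\Big). \tag{4}$$

A *vertex* is a point with $t=1$ and all other coordinates in $\{0,1\}$. At a vertex, $A$, $B$, $D$ and $NE$ are integers, $|D|,|E|,|\xi|\le1$, and $w\in\{0,1\}$. Moreover,

$$1\le a_1\le20\qquad\text{at every vertex with } w=0,\ c\neq0. \tag{5}$$

The vertex with $c=e_1$ and $b=e_1$ satisfies $\tilde g=0$. So the origin is a nonisolated feasible point, which is the case of interest in [1].

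The construction works as follows. Moderate values of $(g^c,g^b)$ can be attained exactly near every vertex. The vertices with $c=0$ then let $g^a$ run through a fine net of the unit $\ell_1$ circle. The other vertices supply the directions in which $g^a$ is negligible.

**Proposition 3.1.** *There is an absolute constant $r_0\ge1$ such that $\tilde f(x)+r_0\|\tilde g(x)\|>0$ for all $x\neq0$.*

**Proof.** We first show that

$$\|g^a\|\ge\tfrac12\qquad\text{at every vertex with }w=0. \tag{6}$$

If $c=0$, then $g^a=(\pm1\pm\xi,\xi)$ has $\ell_1$ norm at least 1. Let $c\ne0$ and put $h=AB/\theta^2+DE/\theta$. If $AB\ne0$, then $|h|\ge\theta^{-2}-\theta^{-1}\ge21$. If $AB=0$ and $DE\neq0$, then $|h|\ge1/(N\theta)\ge21$. Otherwise $h=0$. In each case (5) gives $|a_1+h|\ge1$, and (6) follows.

Now take $x\neq0$ and let $\eta=\|\tilde g(x)\|$. If $t=0$, then $\eta>0$ and $\tilde f=-2c_1c_3\ge-2\theta^2\eta$, so any $r_0\ge1$ works.

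Otherwise we may assume by homogeneity that $t=1$. From $(c_j-\frac12)^2\le\frac14+\theta^2\eta$ we obtain $|w|\le1+2\theta^2\eta$. Thus

$$\tilde f(x)\ge-3-\eta. \tag{7}$$

Suppose that $\eta\le1$. Since $\operatorname{dist}(z,\{0,1\})\le2|z(z-1)|$ for real $z$, there is a vertex $\hat x$ with $|c_j-\hat c_j|\le2\theta^2\eta$ and $|b_i-\hat b_i|\le2\theta\eta$ for all $i,j$. All linear factors in the definitions above have coefficient vectors of $\ell_1$ norm $O(1)$. Hence, between $x$ and $\hat x$, the product $AB$ changes by $O(\theta^2\eta)$, while $DE$, $a_1$, $a_2$ and $w$ change by $O(\theta\eta)$. It follows that $\|g^a(\hat x)\|=O(\eta)$.

By (6), there is an absolute constant $\eta_0\in(0,1]$ such that $\eta\le\eta_0$ implies $w(\hat x)=1$ and $\tilde f(x)=1+O(\eta)>0$. For $\eta>\eta_0$, the claim follows from (7) with $r_0=1+3/\eta_0$. □

Call a vertex *admissible* if $AB=DE=w=0$ there. Fix $y=(y^c,y^b,y^a)\in\mathbb R^{\ell+11}$ and let $Y=\|(y^c,y^b)\|_\infty$. To a vertex $\hat x$ we associate the vector $v=(0,v^c,v^b)$ given by

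$$v^c_j=(2\hat c_j-1)y^c_j,\qquad v^b_i=(2\hat b_i-1)y^b_i,$$

and the number

$$J(\hat x)=A(\hat x)B(v)+B(\hat x)A(v)+D(\hat x)E(v).$$

**Lemma 3.2.** *There is an admissible vertex $\hat x$ with $\hat c\ne0$, $a_2(\hat x)=0$ and $J(\hat x)\le-Y/(2N)$.*

**Proof.** Let $\beta$ be the maximum of $-J$ over the admissible vertices with $\hat c\neq0$ and $a_2=0$. Write $\hat c=(\hat c',\hat c'')$ as two triples, and let

$$P_0=\{000,101,011\},\qquad P_1=\{001,111\}.$$

The form $z_1+z_2-z_3$ vanishes on $P_0$ and takes the values $-1$ and $1$ on $P_1$. As $\hat c'$ runs through $P_0$, the values of $A(v)$ are

$$-y^c_1-y^c_2+y^c_3,\qquad y^c_1-y^c_2-y^c_3,\qquad -y^c_1+y^c_2-y^c_3 .$$

Their pairwise sums are $-2y_1^c$, $-2y^c_2$ and $-2y^c_3$. Therefore $\max_{\hat c'\in P_0}|A(v)|\ge\max_{j\le3}|y^c_j|$. In the same way, $\max_{\hat c''\in P_0}|B(v)|\ge\max_{j\ge4}|y^c_j|$.

All vertices in the next three families are admissible and satisfy $\hat c\ne0$ and $a_2=0$.

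(i) Let $\hat c'\in P_1$, $\hat c''\in P_0$ and $\hat b=e_1$. Then $J=\pm B(v)$, and $\hat c'$ selects the sign. Hence $|y^c_j|\le\beta$ for $j\ge4$.

(ii) Let $\hat c'\in\{101,011\}$, $\hat c''=000$ and $\hat b=e_i$. Then $J=\pm E(v)$, and $\hat c'$ selects the sign. Here $E(v)=(2y^b_i-T)/N$, where $T=\sum_jy^b_j$. Hence $|2y_i^b-T|\le N\beta$ for all $i$. Summing over $i$ gives $(N-2)|T|\le N^2\beta$, so $|T|\le2N\beta$. Therefore $|y^b_i|\le2N\beta$.

(iii) Let $\hat c'\in P_0$, $\hat c''\in P_1$ and $\hat b=e_1$. Then $J=\pm A(v)+D(\hat x)E(v)$, and $\hat c''$ selects the sign. By (ii), $|E(v)|\le\beta$. Hence $|A(v)|\le2\beta$, and $|y_j^c|\le2\beta$ for $j\le3$.

Together these bounds give $Y\le2N\beta$. □

**Proposition 3.3.** *There is an absolute constant $C_0$ such that, for every $y\in\mathbb R^{\ell+11}\setminus\{0\}$, some $x$ satisfies*

$$\tilde f(x)<0,\qquad\|\tilde g(x)-y\|\le C_0\,2^{-\ell}\,|\tilde f(x)|.$$

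**Proof.** Let $R=40N/\varepsilon$. Since $N\le2^{\ell+1}$, we have $\theta R^2\le2\varepsilon$ and $\theta R\le1/320$.

Consider an admissible vertex $\hat x$ and a number $\lambda>0$ with $\lambda Y\le R$. Define $x=(1,c,b)$ by taking the roots nearest to $\hat c_j$ and $\hat b_i$ of the equations

$$c_j(c_j-1)=\theta^2\lambda y_j^c,\qquad b_i(b_i-1)=\theta\lambda y^b_i .$$

These roots are real, and $g^c(x)=\lambda y^c$ and $g^b(x)=\lambda y^b$ hold exactly. Moreover,

$$c_j=\hat c_j+\theta^2\lambda v^c_j+O(\theta^4R^2),\qquad b_i=\hat b_i+\theta\lambda v^b_i+O(\theta^2R^2).$$

Since $AB$ and $DE$ vanish at $\hat x$,

$$\begin{aligned}
A(x)B(x)/\theta^2&=\lambda\big(A(\hat x)B(v)+B(\hat x)A(v)\big)+O(\theta^2R^2),\\
D(x)E(x)/\theta&=\lambda D(\hat x)E(v)+O(\theta R^2).
\end{aligned}$$

The forms $a_1$ and $a_2$ change by $O(\theta R)$ between $\hat x$ and $x$. Hence

$$g^a(x)=\big(a_1(\hat x)+\lambda J(\hat x),\,a_2(\hat x)\big)+O(\varepsilon).$$

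Also $w(\hat x)=0$ and $|c_j-\hat c_j|\le2\theta^2R$, which gives $\tilde f(x)\le-\frac12$.

It is therefore enough to find $\hat x$ and $\lambda$ as above such that

$$\big(a_1(\hat x)+\lambda J(\hat x),\ a_2(\hat x)\big)=\lambda y^a+O(\varepsilon). \tag{8}$$

Indeed, (8) gives $\|\tilde g(x)-\lambda y\|=O(\varepsilon)|\tilde f(x)|$, and then $x/\sqrt\lambda$ is the required point.

Suppose first that $\|y^a\|_1<\varepsilon Y/N$. Take $\hat x$ from Lemma 3.2 and $\lambda=-a_1(\hat x)/J(\hat x)$. By (5), $0<\lambda\le40N/Y$, so $\lambda Y\le R$. The left side of (8) is zero, and $\lambda\|y^a\|_1\le40\varepsilon$. Thus (8) holds.

Suppose next that $\|y^a\|_1\ge\varepsilon Y/N$. Then $y^a\neq0$, and $\lambda=1/\|y^a\|_1$ satisfies $\lambda Y\le R$. Write $\lambda y^a=(p_1,p_2)$. Since $|p_1|=1-|p_2|$, there are signs $\sigma_1,\sigma_2$ with $p_1=\sigma_1+\sigma_2p_2$. Take $\hat c=0$ and $\hat b_i=(1+\sigma_i)/2$ for $i=1,2$. At vertices, $\xi$ takes every multiple of $\varepsilon$ in $[-1,1-\varepsilon]$, so the remaining coordinates can be chosen with $|\xi(\hat x)-p_2|\le\varepsilon$. This vertex is admissible and has $J(\hat x)=0$. The left side of (8) equals $(\sigma_1+\sigma_2\xi(\hat x),\xi(\hat x))$, so (8) holds again. □

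## 4. Projections of quadratic maps

We now show that the image of a quadratic map cannot be much denser than in Proposition 3.3. We use the following known results. All varieties are complex.

**(F1)** A trigonometric polynomial $T$ of degree at most $\delta$, with complex coefficients, satisfies $\max|T'|\le\delta\max|T|$ [11, Chapter X].

**(F2)** Let $X\subset\mathbb P^{m-1}$ be irreducible of dimension $e<m-1$. Its Chow form is a nonzero polynomial $F$ on $(e+1)\times m$ matrices, and is a form of degree $\deg X$ in the maximal minors. For $S$ of full rank, $F(S)=0$ if and only if $\mathbb P(\operatorname{Ker}S)$ meets $X$ [10, Chapter 3].

**(F3)** The common zero set of $e$ quadrics in a projective space has at most $2^e$ irreducible components [13, Section 12.3]. A system of $k$ equations of bidegree $(1,2)$ on $\mathbb P^q\times\mathbb P^{k-q}$ has at most $\binom kq2^{k-q}$ isolated solutions [14].

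**(F4)** If $Z$ is an irreducible projective variety of dimension $e$, the restrictions to $Z$ of the forms of degree $\delta\geq 1$ form a space of dimension at most $\deg Z\cdot\binom{\delta+e}e$ [12].

**Lemma 4.1.** *Let $T\ne0$ be a trigonometric polynomial of degree at most $\delta$ whose modulus is largest at $0$. If $T(\alpha)=0$ with $\alpha\in[0,\pi/2]$, then $\sin\alpha\ge1/(2\delta)$.*

**Proof.** By (F1), $|T(0)|\le\alpha\delta|T(0)|$. Hence $\sin\alpha\ge2\alpha/\pi\ge1/(2\delta)$. □

For $k\ge d$, put

$$s=k-d+1,\qquad\Gamma(d,k)=\min\{2^d,\ 8d^4\,2^{d/s}\}.$$

**Proposition 4.2.** *Let $G:\mathbb R^d\to\mathbb R^m$ be a homogeneous quadratic map and let $k\ge d$. There is a subspace $V$ of the span of $G(\mathbb R^d)$, with $\dim V\le k$, such that*

$$\|G(u)\|\le\Gamma(d,k)\,\|\Pi_VG(u)\|\qquad\forall u\in\mathbb R^d.$$

**Proof.** We may assume that $G(\mathbb R^d)$ spans $\mathbb R^m$, so that $m\le d(d+1)/2$. We may also assume that $m>k$, since otherwise $V=\mathbb R^m$ works. By homogeneity, it suffices to bound $\|\Pi_Vy\|$ from below for unit vectors $y\in G(\mathbb R^d)$. We construct one subspace for each term in the minimum.

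*The bound $2^d$.* Let $X\subset\mathbb P^{m-1}$ be the closure of $\{[G(z)]\mid z\in\mathbb C^d,\ G(z)\ne0\}$. It is irreducible, of some dimension $e\le d-1$. A generic linear space of codimension $e$ meets $X$ in $\deg X$ points of the form $[G(z)]$. Its preimage is defined by $e$ quadrics and has at least $\deg X$ irreducible components. By (F3), $\deg X\le2^{d-1}$.

The Chow form $F$ of $X$ does not vanish on all real matrices. Since $F(US)=(\det U)^{\deg X}F(S)$, it does not vanish on all real matrices with orthonormal rows. Let $S$ maximize $|F|$ among these, and let $V$ be its row space. Then $\dim V\le d$.

Take a unit vector $y\in G(\mathbb R^d)$ and write $\|\Pi_Vy\|=\sin\alpha$ with $\alpha\in[0,\pi/2]$. We have $\alpha>0$ because $F(S)\ne0$, and we may assume that $\alpha<\pi/2$. Then $y=v_1\sin\alpha+v_2\cos\alpha$ for unit vectors $v_1\in V$ and $v_2\in V^\perp$. An orthogonal change of rows preserves $|F|$, so we may take $v_1$ to be the first row of $S$.

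Replace this row by $v_1\cos\tau-v_2\sin\tau$ to obtain $S_\tau$. The rows of $S_\tau$ are orthonormal, and $S_\alpha y=0$. The function $\tau\mapsto F(S_\tau)$ is a trigonometric polynomial of degree at most $2^{d-1}$. Lemma 4.1 gives $\sin\alpha\ge2^{-d}$.

*The bound $8d^42^{d/s}$.* Let $P=km$ and identify $k\times m$ matrices with vectors of length $P$. Consider

$$I=\{([S],[z])\in\mathbb P^{P-1}\times\mathbb P^{d-1}\mid G(z)\neq0,\ SG(z)=0\}.$$

This is a bundle with fibre $\mathbb P^{P-k-1}$ over a nonempty open subset of $\mathbb P^{d-1}$. It is therefore irreducible of dimension $P-1-s$. Let $Z$ be the closure of its projection to $\mathbb P^{P-1}$, and let $q$ be the codimension of $Z$. The generic fibre of $I\to Z$ has dimension $q-s$, so $s\le q\le k$.

A generic $\mathbb P^q\subset\mathbb P^{P-1}$ meets $Z$ in $\deg Z$ points, each with a nonempty fibre of dimension $q-s$. A generic $\mathbb P^{k-q}\subset\mathbb P^{d-1}$ has codimension $q-s$, so it meets each of these fibres in a nonempty finite set. Since the condition $G(z)\ne0$ is open, we obtain at least $\deg Z$ isolated solutions of $SG(z)=0$ on $\mathbb P^q\times\mathbb P^{k-q}$. By (F3),

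$$\deg Z\le\binom kq2^{k-q}\le k^q\,2^{d-1}.$$

Let $\delta=\lfloor P(\deg Z)^{1/q}\rfloor$. Then $\delta\le k^2m\,2^{d/s}$, and

$$\binom{\delta+P-1}{P-1}\Big/\binom{\delta+P-1-q}{P-1-q}=\prod_{j=P-q}^{P-1}\Big(1+\frac\delta j\Big)>\Big(1+\frac\delta P\Big)^q>\deg Z .$$

By (F4), some nonzero form $F$ of degree $\delta$ vanishes on $Z$. Let $S$ maximize $|F|$ over the real matrices of Frobenius norm one, and let $V$ be its row space. Then $F(S)\neq0$.

For a unit vector $y\in G(\mathbb R^d)$, the matrices $S_0=S-Syy^\top$ and $Syy^\top$ are orthogonal, and the second has Frobenius norm $\|Sy\|$. If $S_0=0$, then $\|Sy\|=1$. Otherwise $[S_0]\in Z$, and the angle $\alpha$ between $S$ and $S_0$ satisfies $\sin\alpha=\|Sy\|$. We apply Lemma 4.1 to $F$ on the great circle through $S$ and the normalization of $S_0$. In both cases,

$$\|\Pi_Vy\|\ge\|Sy\|\ge\frac1{2\delta}.$$

If $k\le2d-1$, then $k^2m\le(2d-1)^2d(d+1)/2\le2d^4$, so $2\delta\le4d^42^{d/s}$. For larger $k$ we use the subspace obtained for $k=2d-1$, which gives the factor $8d^4$. □

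## 5. Upper and lower bounds

The upper bound follows directly from Sections 2 and 4.

**Theorem 5.1.** *Consider problem (1) with $d=\dim\mathcal C(\bar x)\geq 1$, and let $k\ge d$. Suppose that $\bar L_1(\cdot\,;\mu,r)$ has quadratic growth at $\bar x$. Then there are $\hat\mu\in\mathcal M(\bar x)$ and a subspace $V$ with $\dim V\le k$ such that $\bar L_V(\cdot\,;\hat\mu,\Gamma(d,k)r,\rho)$ has quadratic growth at $\bar x$ for all large $\rho$.*

**Proof.** Item 1 of Proposition 2.1 gives (3). Apply Proposition 4.2 to the restriction of $G$ to $\mathcal C(\bar x)$. The resulting subspace lies in $W$, so item 2 of Proposition 2.1 applies with $\Gamma(d,k)r$ in place of $r$. □

The lower bound is not tied to the form (2). Let $\varphi:\mathbb R^m\to\mathbb R$ be Lipschitz near the origin with $\varphi(0)=0$, and consider $f+\varphi\circ g$. Let $\partial\varphi(0)$ be Clarke's generalized gradient. It is a nonempty compact convex set, and

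$$\limsup_{\tau\downarrow0}\frac{\varphi(\tau p)}\tau\le\max_{\nu\in\partial\varphi(0)}\langle\nu,p\rangle\qquad\forall p\in\mathbb R^m; \tag{9}$$

see [15, Proposition 2.1.2]. For the function (2) we have $\partial\varphi(0)=\mu+(V\cap\mathbb B(0,r))$. In general, the dimension of $\partial\varphi(0)$ counts the nondifferentiable directions, and its radius plays the role of the penalty parameter.

**Theorem 5.2.** *There is an absolute constant $\kappa>0$ with the following property. Let $k\ge d$ and $s=k-d+1$ satisfy $\kappa\,2^{d/s}\ge\sqrt s$. Then there are homogeneous quadratic maps $f:\mathbb R^d\to\mathbb R$ and $g:\mathbb R^d\to\mathbb R^{k+1}$ such that:*

(1) *The point $\bar x=0$ is a nonisolated feasible point, $\mathcal C(\bar x)=\mathbb R^d$, and $\bar L_1(\cdot\,;0,1)$ has quadratic growth.*

(2) *Let $\varphi$ be Lipschitz near $0$, with $\varphi(0)=0$ and $\dim\partial\varphi(0)\le k$. If $0$ is a local minimizer of $f+\varphi\circ g$, then every ball containing $\partial\varphi(0)$ has radius at least $\kappa\,2^{d/s}/\sqrt s$.*

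**Proof.** We will take $\kappa\le2^{-11}$, so that $\ell=\lfloor d/s\rfloor-10\ge1$. Choose $\ell_1,\dots,\ell_s\in\{\ell,\ell+1\}$ with $\sum_j(\ell_j+10)=d$. Let $(\tilde f_j,\tilde g_j)$ be the auxiliary problem with parameter $\ell_j$. With $\omega=\lceil r_0\sqrt s\rceil$ and $x=(x^1,\dots,x^s)$, set

$$f(x)=\sum_{j=1}^s\tilde f_j(x^j),\qquad g(x)=\omega\big(\tilde g_1(x^1),\dots,\tilde g_s(x^s)\big).$$

There are $d+s=k+1$ constraints, and $g'(0)=0$. The origin is a nonisolated feasible point, as it is in each block. Since $\|g(x)\|\ge r_0\sum_j\|\tilde g_j(x^j)\|$, Proposition 3.1 gives $f+\|g\|>0$ away from the origin. Item 1 follows by homogeneity.

Let $y=(y^1,\dots,y^s)$ be a unit vector. Apply Proposition 3.3 to $y^j/\omega$ when $y^j\ne0$, and take $x^j=0$ otherwise. This gives a point $x$ with

$$f(x)<0,\qquad\|g(x)-y\|\le\eta\,|f(x)|,\qquad\text{where }\eta=C_1\sqrt s\,2^{-d/s} \tag{10}$$

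and $C_1$ is an absolute constant. Set $\kappa=\min\{2^{-11},1/(4C_1)\}$, so that $\eta\le\frac14$. Since $f+\|g\|\ge0$, we have $|f(x)|\le\|g(x)\|\le1+\|g(x)-y\|$. Therefore

$$\|g(x)-y\|\le\eta\|g(x)\|,\qquad\|g(x)-y\|\le\tfrac13. \tag{11}$$

Now let $\varphi$ be as in item 2, with $\partial\varphi(0)\subset\mathbb B(\mu,r)$. After projecting $\mu$ onto the affine hull of $\partial\varphi(0)$, we may assume that $\partial\varphi(0)\subset\mu+(V\cap\mathbb B(0,r))$ with $\dim V\le k$. For any $x$, local minimality gives $\tau f(x)+\varphi(\tau g(x))\ge0$ for small $\tau>0$. By (9),

$$f(x)+\langle\mu,g(x)\rangle+r\|\Pi_Vg(x)\|\ge0\qquad\forall x\in\mathbb R^d. \tag{12}$$

We first bound $\mu$. If $\mu\ne0$, take $y=-\mu/\|\mu\|$ and the corresponding $x$. Then (11) and (12) give $0\le-\frac23\|\mu\|+\frac43r$. Hence $\|\mu\|\le2r$.

Since $\dim V<k+1$, there is also a unit vector $y\perp V$ with $\langle\mu,y\rangle\le0$. For the corresponding $x$, (10) and (12) give

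$$|f(x)|\le(\|\mu\|+r)\|g(x)-y\|\le3r\eta\,|f(x)|.$$

As $f(x)\ne0$, we conclude that $r\ge1/(3\eta)\ge\kappa\,2^{d/s}/\sqrt s$. □

**Corollary 5.3.** *For all $k\ge d\ge1$ and $s=k-d+1$,*

$$\frac\kappa{\sqrt s}\,2^{d/s}\le\Lambda(d,k)\le\min\{2^d,\ 8d^4\,2^{d/s}\}.$$

*In particular, $\kappa\,2^d\le\Lambda(d,d)\le2^d$. For a sequence $k=k(d)\geq d$, the factor $\Lambda(d,k)$ is polynomially bounded if and only if $k-d+1=\Omega(d/\log d)$.*

**Proof.** The upper bound is Theorem 5.1. If $\kappa2^{d/s}<\sqrt s$, the lower bound follows from $\Lambda(d,k)\ge1$. Otherwise the problem in Theorem 5.2 has $r_*\le1$ and $r_k\ge\kappa2^{d/s}/\sqrt s$. For $s\le d$ the two bounds differ by a factor polynomial in $d$, and for $s>d$ the upper bound is polynomial. This gives the last assertion. □

## 6. Other consequences

In this section $k\ge d$, $s=k-d+1$ and $\Gamma=\Gamma(d,k)$.

### 6.1. Number and size of the multipliers

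By [1, Proposition 4.1], the multipliers in the WSOSC can be taken from a ball. For equality constraints we can say how much this ball must grow if only a few multipliers are used. Say that a set $K\subset\mathcal M(\bar x)$ *certifies* the WSOSC if each $u\in\mathcal C(\bar x)\setminus\{0\}$ satisfies $H_\nu(u)>0$ for some $\nu\in K$.

**Proposition 6.1.**

(1) *If $\mathcal M(\bar x)\cap\mathbb B(\mu,r)$ certifies the WSOSC for problem (1), then so does a set of at most $k+1$ multipliers in a ball of radius $k\Gamma r$.*

(2) *For the problem in Theorem 5.2, the unit ball certifies the WSOSC. No set of $k+1$ multipliers in a ball of radius less than $\kappa2^{d/s}/\sqrt s$ does so.*

**Proof.** Let $\hat\mu$ be the projection of $\mu$ onto $\mathcal M(\bar x)$. For $\nu\in\mathcal M(\bar x)$ we have $H_\nu(u)=H_{\hat\mu}(u)+\langle\nu-\hat\mu,G(u)\rangle$ and $\|\nu-\hat\mu\|\le\|\nu-\mu\|$. Hence (3) holds. With $V$ from Proposition 4.2, the set $\hat\mu+(V\cap\mathbb B(0,\Gamma r))$ certifies the WSOSC. Since $H_\nu(u)$ is affine in $\nu$, so do the vertices of a regular simplex circumscribed about this ball in $\hat\mu+V$. They lie within distance $k\Gamma r$ of $\hat\mu$.

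In Theorem 5.2 we have $\mathcal M(0)=\mathbb R^{k+1}$ and $H_\nu(u)=2L(u,\nu)$. Item 2 follows from that theorem with $\varphi(p)=\max_i\langle\nu_i,p\rangle$. □

### 6.2. Sketches of quadratic maps

The *distortion* of a linear map $S:\mathbb R^m\to\mathbb R^k$ on the image of $G$ is the ratio of the supremum to the infimum of $\|SG(u)\|/\|G(u)\|$ over $G(u)\ne0$. It is infinite if the infimum is zero. The next result determines its worst case up to polynomial factors, including the range of $k$ not covered by [8,9].

**Proposition 6.2.** *Every nonzero homogeneous quadratic map on $\mathbb R^d$ admits a linear sketch into $\mathbb R^k$ with distortion at most $\Gamma$. For the map $g$ in Theorem 5.2, every such sketch has distortion at least $\kappa2^{d/s}/\sqrt s$.*

**Proof.** The first claim follows from Proposition 4.2. For the second, normalize $S$ to have operator norm one. Applying (11) to a unit vector $y\in\operatorname{Ker}S$ shows that the infimum is at most $\eta$. Applying it to a unit vector with $\|Sy\|=1$ shows that the supremum is at least $\frac12$. The distortion is thus at least $1/(2\eta)$. □

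### 6.3. A polynomial factor is necessary

For $k\ge2d$ the term $2^{d/s}$ is bounded, but $\Lambda(d,k)$ need not be.

**Proposition 6.3.** *Let $d\ge2$ and $m=d(d+1)/2-1$. Then $\Lambda(d,k)\ge\sqrt{m/k}$. In particular, $\Lambda(d,2d)\ge\sqrt d/2$, and a bounded factor requires $k=\Omega(d^2)$.*

**Proof.** Identify $\mathbb R^m$ with the traceless symmetric matrices, equipped with the Frobenius norm. Let $g(x)=xx^\top-\|x\|^2\mathbf I/d$ and $f(x)=-\|g(x)\|=-\sqrt{1-1/d}\,\|x\|^2$. Then $r_*\le1$.

For $x$ uniformly distributed on the unit sphere, $\mathbb E\,g(x)=0$. Also, $\mathbb E\langle S,g(x)\rangle^2=2\|S\|^2/(d(d+2))$ for every traceless symmetric $S$. Hence $\mathbb E\|\Pi_Vg(x)\|^2=(1-1/d)\dim V/m$. Quadratic growth of $\bar L_V$ implies (12), and averaging (12) over the sphere gives $r\sqrt{k/m}\ge1$. □

## 7. Concluding remarks

For equality constraints, the sharp augmented Lagrangian of [1] can be replaced by one with $k\ge d$ nondifferentiable directions. The worst-case increase of the penalty parameter is then $2^{d/(k-d+1)}$, up to polynomial factors, and it is of exact order $2^d$ when $k=d$. No other Lipschitz augmenting function with $k$ nondifferentiable directions avoids the lower bound.

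Some questions remain open. The correct polynomial factor for general $k>d$ is not determined. The upper bound is an existence result, and it does not control $\rho$ or the neighbourhood on which growth holds. Finally, the coefficients in (4) have only $O(\ell)$ bits, but the constraints are scaled very unevenly. Theorem 5.1 shows that no scaling can produce a ratio above $\Gamma(d,k)$. We do not know whether the same rate is attained when the data and the reciprocal of the growth constant are polynomially bounded.
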